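\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tq}{\tilde q}

\title{Minimax Regret of Combinatorial Multi-armed Bandits\\ under the Approximate Na\"{i}ve Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling strategies for {\em Combinatorial Multi-armed Bandits} (CMABs) cope with exponentially many actions by assuming that the reward is close to a sum of per-variable rewards. We determine how much this {\em na\"{i}ve assumption} is worth. For any number of variables, any domain sizes, any budget and any bound $\zeta$ on the deviation from additivity, we find the minimax cumulative and simple regret of an unconstrained CMAB up to universal constants. The optimal rate is reached with a new strategy, {\em calibrated na\"{i}ve sampling}. Our bounds improve on those known for na\"{i}ve sampling, which need a budget larger than the number of actions, and on those known for misspecified linear bandits, which multiply $\zeta$ by the square root of the dimension.
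\end{abstract}

\section{Introduction}\label{sec:intro}

A player in a real-time strategy (RTS) game gives orders to many units at once, and has time to simulate only a tiny fraction of the possible combinations. Onta\~{n}\'{o}n (2017) models this decision as a Combinatorial Multi-armed Bandit (CMAB) and addresses it with {\em na\"{i}ve sampling}, which treats the reward as approximately additive over the units. The strategy does well in experiments. Its regret bounds, however, gain nothing from approximate additivity, and they say little until the budget exceeds the number of combinations.

Later work gives partial answers. Exactly additive rewards are well understood (see, e.g., Maiti, Xu, \& Jamieson, 2026). If the reward is within $\zeta$ of an additive function, the CMAB is a misspecified linear bandit. With $n$ variables of $K$ values each, the general theory then adds $\zeta\sqrt{nK}$ to the regret of each iteration (Lattimore, Szepesv\'{a}ri, \& Weisz, 2020). This is nearly optimal for specially constructed action sets, but it turns out not to be the right answer for CMABs.

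This paper makes three contributions: (1) a strategy, {\em calibrated na\"{i}ve sampling}, that actively reduces the bias caused by interactions between variables; (2) cumulative and simple regret bounds for every budget, the latter without knowledge of $\zeta$; and (3) a lower bound that matches both up to a universal constant. For $n$ variables of $K$ values and a budget of $T$ iterations, the optimal simple regret and the optimal cumulative regret per iteration are both of order
\begin{equation}\label{eq:equal}
\min\left\{1,\ \sqrt{\frac{K^n}{T}},\ \ n\sqrt{\frac KT}+\zeta+\zeta\,\frac{n}{\ell}\ln\Big(1+\sqrt{K\ell/n}\Big)\right\},
\qquad \ell=\ln(e+T\zeta^2).
\end{equation}

Section~\ref{sec:background} reviews CMABs and na\"{i}ve sampling, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:cns} describes the strategy and gives the bounds, which Section~\ref{sec:comparison} compares with those of other strategies. Related work and conclusions follow. All proofs are in Appendix~\ref{sec:appendix}.

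\section{Background}\label{sec:background}

We first fix the model and then recall the bounds that we improve. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Combinatorial Multi-armed Bandits}

A CMAB has the following components:
\begin{itemize}
\item There are $n\ge1$ variables. Variable $i$ takes values in a set $\mathcal X_i$ of size $K_i\ge2$.
\item The elements of $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ are the {\em macro-arms}. Their number is $N=\prod_iK_i$.
\item Each macro-arm $x$ has an unknown reward distribution on $[0,1]$, with mean $\mu(x)$. We write $\mu^*=\max_x\mu(x)$.
\end{itemize}
Every macro-arm is legal unless we say otherwise. At iteration $t$ a strategy, which may be randomized and knows the budget $T$, plays a macro-arm $V_t$. It observes only a fresh reward $Y_t$ drawn from the distribution of $V_t$. At the end it recommends a macro-arm $V_T^{best}$. The {\em cumulative regret} and the {\em simple regret} are
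\[
R_T=\sum_{t=1}^T\big(\mu^*-\mu(V_t)\big),\qquad r_T=\mu^*-\mu(V_T^{best}).
\]

\subsection{Na\"{i}ve Sampling}

Na\"{i}ve sampling keeps a {\em local} multi-armed bandit (MAB) for each variable, and a {\em global} MAB over the macro-arms generated so far. For its $\epsilon$-greedy version, Onta\~{n}\'{o}n (2017, Propositions 1 and 2) gives a cumulative regret that is linear in $T$ and a simple regret that decays like $e^{-2d^2Tp}$. Here $d$ is the smallest positive value of $\mu^*-\mu(x)$, and the guaranteed value of $p$ is at most $1/N$. The second bound is therefore informative only when $T$ is at least of order $N/d^2$.

\section{The Approximate Na\"{i}ve Assumption}\label{sec:main}

For $\zeta\ge0$, we call a CMAB {\em $\zeta$-na\"{i}ve} if there are functions $f_i:\mathcal X_i\to\mathbb R$ such that
\[
\Big|\mu(x)-\sum_{i=1}^nf_i(x_i)\Big|\le\zeta\qquad\text{for all }x\in\mathcal X .
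\]
The case $\zeta=0$ is exact additivity, and every CMAB is $\frac12$-na\"{i}ve. Define
\[
H=\sum_{i=1}^n\sqrt{K_i},\qquad
\Lambda(\lambda)=\lambda\sum_{i=1}^n\ln(1+\lambda K_i),\qquad
A(\ell)=\min\{a\ge1:\Lambda(1/a)\le\ell\}.
\]
The number $H$ measures the cost of noise, and $A$ is the factor by which $\zeta$ is amplified. The function $A$ is non-increasing. Since $\Lambda(\lambda/k)\le\Lambda(\lambda)/k$ for $k\ge1$, and $\ln(1+s)\le\sqrt s$, we also have
\begin{equation}\label{eq:A}
A(\ell/k)\le kA(\ell)\quad(k\ge1),\qquad A(\ell)\le H^{2/3}\quad(\ell\ge1).
\end{equation}
Finally, let $\ell_T=\ln(e+T\zeta^2)$ and
\[
\rho(T,\zeta)=\min\left\{1,\ \sqrt{\frac NT},\ \frac{H}{\sqrt T}+\zeta A(\ell_T)\right\}.
\]

\begin{theorem}\label{thm:main}
For all $n\ge1$, $K_1,\dots,K_n\ge2$, $T\ge1$ and $\zeta\ge0$,
\[
\inf\,\sup\ \frac{\E R_T}{T}\ \asymp\ \inf\,\sup\ \E r_T\ \asymp\ \rho(T,\zeta),
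\]
where the infima are over strategies and the suprema are over $\zeta$-na\"{i}ve CMABs. For simple regret, a single strategy attains this rate for all $\zeta$ simultaneously.
\end{theorem}

The theorem combines Propositions~\ref{prop:cumulative}, \ref{prop:simple} and~\ref{prop:lower} below. When all $K_i$ equal $K$, the equation $\Lambda(\lambda)=\ell$ reads $s\ln(1+s)=y$ with $s=\lambda K$ and $y=K\ell/n$. Its solution satisfies $s\asymp y/\ln(1+\sqrt y)$, which gives \eqref{eq:equal}.

Onta\~{n}\'{o}n's formulation also allows illegal macro-arms. To cover them, fix any map $\phi$ that repairs illegal macro-arms into legal ones and leaves legal ones unchanged, and play $\phi(x)$ in place of $x$. Our upper bounds then hold whenever $\mu\circ\phi$ is $\zeta$-na\"{i}ve, with $N$ the number of legal macro-arms. We claim optimality only for the unconstrained case.

\section{Calibrated Na\"{i}ve Sampling for CMABs}\label{sec:cns}

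A local MAB judges a value by the average reward obtained while the other variables are sampled at random. Interactions between variables bias this average, and the bias depends on how the other variables are sampled. Calibrated na\"{i}ve sampling (CNS) spends part of its budget searching for a sampling distribution under which no good macro-arm is badly underrated. We use the following notation:
\begin{itemize}
\item A {\em profile} $q=(q_1,\dots,q_n)$ consists of a probability vector $q_i$ on each $\mathcal X_i$. To draw a macro-arm from $q$ is to draw its variables independently.
\item Arithmetic on profiles is entrywise, and $\ip{y}{q}=\sum_{i,v}y_i(v)q_i(v)$. A macro-arm is identified with the profile of its point masses.
\item For a function $F$ on $\mathcal X$, $F(q)$ is its mean under $q$. An array $y=(y_i(v))$ is identified with the additive function $y(x)=\sum_iy_i(x_i)$, so that $y(q)=\ip yq$.
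\end{itemize}

The strategy CNS$(B,\eta)$ has a size parameter $B\ge H^2$ and a target accuracy $\eta\in(0,1]$. It sets
\[
M=\max\{2^{22},\lceil B^{1/21}\rceil\},\qquad \lambda=\frac1{A(\ln M)},\qquad
w_i=\frac{\lambda\ln(1+\lambda K_i)}{K_i\,\Lambda(\lambda)} .
\]
Thus $\Lambda(\lambda)\le\ln M$ and $\sum_iK_iw_i=1$. The strategy holds a profile $q$ with positive entries and works at a scale $\sigma\in[\eta,1]$. Each of its {\em steps} is a calibration followed by an update.

\subsection{Calibration}

Let $\tau=\lambda\sigma/10^4$ and $h=1/(2M)$. To {\em measure} a profile $p$ is to play $\lceil M^3/\tau^2\rceil$ independent draws from $p$ and record their average reward $\hat\mu(p)$. Calibration turns $q$ into a sampling profile $\tq$:
\begin{enumerate}
\item Measure $q$. Draw $M^2$ macro-arms from $q$, measure each, and let $\theta$ be a median of these $M^2$ results. Set $\tq=q$.
\item Repeat the following {\em stage} at most $M$ times.
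\begin{itemize}
\item Measure $\tq$. Draw $M^2$ fresh macro-arms $z$ from $q$. For each, measure $z$ and the profile $\tq^z=\tq+h(z-q)$.
\item Call $z$ {\em acceptable} if
\begin{equation}\label{eq:test}
\hat\mu(z)\ge\theta-\sigma\qquad\text{and}\qquad
\frac{\hat\mu(\tq^z)-\hat\mu(\tq)}{h}-\big(\hat\mu(z)-\hat\mu(q)\big)\le-10\tau .
\end{equation}
\item If no $z$ is acceptable, leave the loop. Otherwise replace $\tq$ by $\tq^z$ for the first acceptable $z$.
\end{itemize}
\item Return $\tq$.
\end{enumerate}
After $k\le M$ acceptances we have $\tq=(1-kh)q+h(z^1+\dots+z^k)$. Hence $\tq$ is always a profile, and $\tq\ge q/2$.

For an additive reward, the two quantities compared in the second test have the same true value. An acceptable $z$ is therefore one that the local slope at $\tq$ underrates. Moving toward it lowers the non-additive part of the reward, which is bounded, so the search must stop. The first test keeps the search away from poor macro-arms, which matters for cumulative regret. The number of measurements depends only on $M$, and this is why calibration is affordable.

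\subsection{Updating the Local MABs}

For profiles $p$ and $u$ with positive entries, let
\[
\psi(p)=-\sum_{i,v}\Big(w_i\ln p_i(v)+\frac2H\sqrt{p_i(v)}\Big),\qquad
D(u,p)=\psi(u)-\psi(p)-\ip{\nabla\psi(p)}{u-p}.
\]
After calibration, CNS plays $m=\lceil H^2/(M\sigma^2)\rceil$ independent draws $V_1,\dots,V_m$ from $\tq$, and observes rewards $Y_1,\dots,Y_m$. It then replaces $q$ by the profile
\begin{equation}\label{eq:update}
q'=\arg\min_p\Big\{\frac{\ip{\hat L}{p}}{\sigma}+\psi(p)+M D(p,q)\Big\},\qquad
\hat L_i(v)=\frac1m\sum_{t=1}^m\frac{(1-Y_t)\ind[V_{t,i}=v]}{\tq_i(v)} .
\end{equation}
The objective is strictly convex and diverges at the boundary, so $q'$ is unique and positive. The problem separates over the variables, so each local MAB is updated on its own.

CNS starts from the uniform profile and runs one {\em phase} at each of the scales $\sigma=2^k\eta,\dots,2\eta,\eta$, where $2^k\eta\in(\frac12,1]$. A phase has $J=16M$ steps. Its result is the average of the $J$ updated profiles, and the next phase starts there. CNS outputs a macro-arm drawn from the result of the last phase.

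\begin{proposition}\label{prop:core}
There is a universal constant $C_1\ge10^6$ such that CNS$(B,\eta)$ never uses more than $C_1B/\eta^2$ iterations. If the CMAB is $\zeta$-na\"{i}ve and $\zeta A(\ln(e+B))\le\eta/C_1$, then these iterations have total expected regret at most $CB/\eta$, and the output has expected regret at most $31\eta$ (proof in Appendix~\ref{sec:appendix}).
\end{proposition}

\subsection{Cumulative and Simple Regret}

For cumulative regret we run CNS once and then repeat its output. If the budget is so large that $\sqrt{N/T}$ is the smallest term of $\rho$, we use a single global MAB instead.

\begin{proposition}\label{prop:cumulative}
Given $T$ and $\zeta$, there is a strategy whose {\em cumulative regret} satisfies $\E R_T\le CT\rho(T,\zeta)$ on every $\zeta$-na\"{i}ve CMAB (proof in Appendix~\ref{sec:appendix}).
\end{proposition}

Some knowledge of $\zeta$ is necessary here, for a reason observed by Ghosh, Chowdhury, and Gopalan (2017). Take many binary variables, $T=\lceil N^{3/2}\rceil$, and the deterministic reward $x_1/2$. A strategy with regret $O(H\sqrt T)=o(N)$ on this additive CMAB leaves some fixed macro-arm with $x_1=0$ unplayed with probability at least $\frac12$. Raising the reward of that macro-arm to $1$ gives regret at least $T/4$, although $\sqrt{NT}=o(T)$.

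Simple regret has no such obstacle, because we can run several strategies and test their outputs against each other.

\begin{proposition}\label{prop:simple}
Given $T$, there is a strategy whose {\em simple regret} satisfies $\E r_T\le C\rho(T,\zeta)$ for every $\zeta$ and every $\zeta$-na\"{i}ve CMAB. The same strategy satisfies $\Prob(r_T>0)\le CNe^{-cd^2T/N}$ on every CMAB with smallest positive gap $d$ (proof in Appendix~\ref{sec:appendix}).
\end{proposition}

Thus the strategy keeps an exponent of the same order as that of na\"{i}ve sampling for very large budgets, and is minimax optimal for every budget.

\subsection{A Matching Lower Bound}

The non-additive part of the reward can hide the additive part on all but a small fraction of the macro-arms. This limits every strategy.

\begin{proposition}\label{prop:lower}
For every $T$, $\zeta$ and strategy, there is a $\zeta$-na\"{i}ve CMAB with Bernoulli rewards on which $\E r_T\ge c\rho(T,\zeta)$, and one on which $\E R_T\ge cT\rho(T,\zeta)$ (proof in Appendix~\ref{sec:appendix}).
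\end{proposition}

\section{Comparison with Other CMAB Sampling Strategies}\label{sec:comparison}

Table~\ref{tbl:comparison} lists the guarantees available for $n$ variables with $K$ values each. The second row treats the CMAB as a linear bandit of dimension about $nK$. The third row is a simple baseline: run a minimax optimal adversarial MAB on each variable, add up their regrets, and pay $O(\zeta)$ per variable.

\begin{table}[ht]
\centering
\caption{Expected cumulative regret per iteration, up to constants, when $\zeta$ is known.}\label{tbl:comparison}
\medskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}\hline
{\em Strategy} & {\em Bound}\\ \hline
One global MAB (Audibert \& Bubeck, 2009) & $\sqrt{K^n/T}$\\ \hline
Phased elimination (Lattimore et al., 2020) & $\sqrt{nK\ln(TK^n)/T}+\zeta\sqrt{nK}$\\ \hline
Independent adversarial local MABs & $n\sqrt{K/T}+\zeta n$\\ \hline
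CNS & $n\sqrt{K/T}+\zeta+\zeta\frac{n}{\ell_T}\ln\big(1+\sqrt{K\ell_T/n}\big)$\\ \hline
\end{tabular}
\end{table}

The optimal amplification has two regimes. While $\ell_T\le n/K$, it is of order $\sqrt{nK/\ell_T}$, which saves a factor $\sqrt{\ell_T}$ over the second row. Afterwards it is of order $(n/\ell_T)\ln(1+K\ell_T/n)$, until it becomes constant when $\ell_T$ is of order $\ln N$. The saving over the linear bandit bound is at least of order $\sqrt{K/n}$. The saving over the better of the second and third rows is at most logarithmic for polynomial budgets, and grows for larger ones. For instance, with binary variables and $T\zeta^2=e^{\sqrt n}$, the term $\zeta\sqrt n$ becomes $\zeta n^{1/4}$.

Part of this gain needs no increase in the order of the budget. With binary variables, the regret $n/\sqrt T$ of the exactly additive case persists up to $\zeta\asymp\sqrt{n\ln n/T}$. The term $\zeta\sqrt n$ would allow this only up to $\zeta\asymp\sqrt{n/T}$.

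\section{Related Work}\label{sec:related}

Three areas are close to this paper: bandits on product sets, misspecified linear bandits, and approximately modular functions.

The CMAB model used here, the na\"{i}ve assumption and the local MABs are due to Onta\~{n}\'{o}n (2013, 2017). The case $\zeta=0$ is also called the multi-task bandit (Cesa-Bianchi \& Lugosi, 2012; Cohen, Hazan, \& Koren, 2017). Maiti et al.\ (2026) prove the lower bound $H/\sqrt T$ for it under Gaussian noise, and independent adversarial MABs attain this rate. We claim no novelty for $\zeta=0$. Zimmert and Seldin (2018) allow non-additive rewards, but require each variable to have one value that is best whatever the others do. A $\zeta$-na\"{i}ve CMAB need not have such values.

The closest work is that of Lattimore et al.\ (2020). They show that $\zeta$ is amplified by at most the square root of the dimension. Building on Du, Kakade, Wang, and Yang (2020), they also show that this is nearly tight for some action sets. They ask how the amplification depends on a given action set and budget. For noiseless estimation they express it as a geometric quantity, and they note that a corresponding lower bound for finding a good action is missing. Theorem~\ref{thm:main} settles this dependence for product sets with noisy rewards. Foster, Gentile, Mohri, and Zimmert (2020) obtain the square-root amplification without knowing $\zeta$. Dong and Yang (2023) study sparse parameters, and their lower bound for randomly constructed features has two regimes similar to ours. The idea of hiding a linear function wherever it is small, which we use in Proposition~\ref{prop:lower}, comes from these lower bounds.

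For binary variables and exact rewards, $\zeta$-na\"{i}ve functions are approximately modular set functions. They can be learned to within $O(\zeta\sqrt n)$ from $O(n)$ queries (Feige, Feldman, \& Talgam-Cohen, 2020), and polynomially many queries can save at most a logarithmic factor (Chierichetti, Das, Dasgupta, \& Kumar, 2015). In that setting, the geometry of random polytopes already yields a saving of $\sqrt{\ln(T/n)}$ (Litvak, Pajor, Rudelson, \& Tomczak-Jaegermann, 2005; see also Gu\'{e}don, Krahmer, K\"{u}mmerle, Mendelson, \& Rauhut, 2019). Our passage from a tail bound to a uniform bound in Lemma~\ref{lem:bias} is in the same spirit. Those results do not give the optimal noise term, and they do not address cumulative regret.

Several of our tools are standard. The regularizer adds a logarithmic barrier to the square-root potential of Audibert and Bubeck (2009). Hybrid regularizers of this kind appear in Bubeck, Cohen, and Li (2018). Canceling a bias with a negative term produced by a barrier follows Agarwal, Luo, Neyshabur, and Schapire (2017). Lemma~\ref{lem:basic} uses the orthogonal decomposition of Efron and Stein (1981), and calibration terminates for the same reason as the descent in Ekeland's (1974) variational principle. To our knowledge, the calibration procedure and the resulting minimax rate are new.

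\section{Conclusions}\label{sec:conclusions}

We determined the minimax cumulative and simple regret of CMABs under the approximate na\"{i}ve assumption, up to universal constants and for all values of the parameters. The rate interpolates between that of additive rewards and that of an unstructured bandit. Local MABs attain it, for budgets up to the point where a global MAB takes over, provided that their sampling distribution is calibrated.

The result is theoretical. Our constants are far too large for real-time play, and we have not tested CNS in a game. It would be useful to know whether a lighter form of calibration helps inside Monte Carlo Tree Search. The minimax rate under general legality constraints also remains open.

\appendix
\section{Proofs}\label{sec:appendix}

We first analyze one calibration and one update, and then prove the propositions.

Write $\mu=f+g$, where $f(x)=\sum_if_i(x_i)$ and $|g|\le\zeta$. Let $x^\circ$ maximize $f$, and let $\Delta_i(v)=f_i(x_i^\circ)-f_i(v)\ge0$. We call $\Delta(x)=f(x^\circ)-f(x)$ the {\em gap} of $x$. Note that $\mu^*-\mu(x)\le\Delta(x)+2\zeta$. Let $\omega_q=-\nabla\psi(q)$, so that
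\[
\omega_q(x)=\sum_i\Big(\frac{w_i}{q_i(x_i)}+\frac1{H\sqrt{q_i(x_i)}}\Big).
\]
By Cauchy--Schwarz, $\sum_{i,v}\sqrt{q_i(v)}\le H$, and so $\omega_q(q)\le2$. Also $n\le H\le M^{21/2}$.

In Sections~\ref{app:cal} and~\ref{app:update} we fix one step, condition on everything before it, and assume that $\zeta\le\tau$.

\subsection{Analysis of Calibration}\label{app:cal}

For a profile $\tq\ge q/2$, define the {\em bias} $b$ and its finite-difference version $b^h$ by
\[
G_i(v)=\E_{x\sim\tq}[g(x)\mid x_i=v],\quad
b_i(v)=G_i(v)-\sum_{v'}q_i(v')G_i(v'),\quad
b^h(z)=\frac{g(\tq^z)-g(\tq)}h .
\]
Each $b_i$ has mean zero under $q_i$, and $|b_i(v)|\le2\tau$.

\begin{lemma}\label{lem:basic}
For every profile $\tq\ge q/2$ we have $\sum_{i,v}q_i(v)b_i(v)^2\le4\tau^2$ and $\E_{z\sim q}(b^h(z)-b(z))^2\le4\tau^2/M^2$.
\end{lemma}

\begin{proof}
By multilinearity, $g(\tq+s(z-q))=\sum_{S\subseteq\{1,\dots,n\}}s^{|S|}g_S(z)$. Here $g_S(z)$ is the integral of $g$ against the signed product measure whose $i$th factor is $\delta_{z_i}-q_i$ for $i\in S$ and $\tq_i$ otherwise. The function $g_S$ depends only on the variables in $S$, and has mean zero in each of them under $q$. Hence the $g_S$ are orthogonal in $L^2(q)$. Also $g_{\{i\}}(z)=b_i(z_i)$.

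For $s=\frac12$ the argument of $g$ is a profile, so the sum is at most $\tau$ in absolute value. Therefore $\sum_S4^{-|S|}\|g_S\|_2^2\le\tau^2$. This gives the first claim, and also
\[
\|b^h-b\|_2^2=\sum_{|S|\ge2}h^{2|S|-2}\|g_S\|_2^2\le h^{-2}(2h)^4\tau^2=4\tau^2/M^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bias}
With probability at least $1-e^{-M/4}$, the bias of the returned profile satisfies
\[
-b(x)\le\frac\sigma4\Big(1+\omega_q(x)+\frac{\Delta(x)}\sigma\Big)\qquad\text{for all }x\in\mathcal X .
\]
\end{lemma}

\begin{proof}
{\em Step 1: few macro-arms are underrated.} Let $f_0$ be the largest value of $f$ with $\Prob_q(f\ge f_0)\ge\frac13$. Then $\Prob_q(f>f_0)<\frac13$. Put
\[
\mathcal B(\tq)=\{z: f(z)\ge f_0-\sigma/2,\ b^h(z)\le-15\tau\}.
\]
Consider three events:
\begin{enumerate}
\item[(a)] Every measurement has error at most $h\tau$.
\item[(b)] Fewer than half of the macro-arms that define $\theta$ have $f>f_0$.
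\item[(c)] Every executed stage with $\Prob_q(\mathcal B(\tq))>1/M$ draws an element of $\mathcal B(\tq)$.
\end{enumerate}
There are at most $1+M^2+M(2M^2+1)\le3M^3$ measurements. By Hoeffding's inequality, (a) fails with probability at most $6M^3e^{-M/2}$, and (b) with probability at most $e^{-M^2/18}$. Event (c) fails with probability at most $M(1-1/M)^{M^2}\le Me^{-M}$. These sum to at most $e^{-M/4}$. Assume from now on that all three hold.

Since $f(\tq^z)-f(\tq)=h(f(z)-f(q))$, the second statistic in \eqref{eq:test} would equal $b^h(z)-g(z)+g(q)$ if the measurements were exact. By (a) it is therefore within $2\tau+2\tau+2h\tau\le5\tau$ of $b^h(z)$.

Every accepted $z$ thus has $b^h(z)\le-5\tau$, and lowers $g(\tq)$ by at least $5h\tau$. So $M$ acceptances would lower it by at least $2.5\tau$, which is impossible because $|g|\le\tau$. The loop therefore ends at a stage with no acceptable $z$.

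By (a) and (b), $\theta\le f_0+2\tau$. Any drawn $z\in\mathcal B(\tq)$ has $\hat\mu(z)\ge f_0-\sigma/2-2\tau\ge\theta-\sigma$, and it also passes the second test. By (c), the returned profile has $\Prob_q(\mathcal B(\tq))\le1/M$. Let
\[
\mathcal F=\{z:f(z)\ge f_0-\sigma/2,\ b(z)\le-16\tau\}\subseteq\mathcal B(\tq)\cup\{z:|b^h(z)-b(z)|>\tau\}.
\]
Lemma~\ref{lem:basic} and Markov's inequality give $\Prob_q(\mathcal F)\le1/M+4/M^2\le2/M$.

{\em Step 2: tilting toward $x$.} Fix $x$, and put
\[
Q=1+\omega_q(x)+\Delta(x)/\sigma,\qquad \alpha=\lambda/(60Q),\qquad I=\{i:b_i(x_i)<0\}.
\]
Let $\pi_i=(1-\alpha)q_i+\alpha\delta_{x_i}$ for $i\in I$, and $\pi_i=q_i$ otherwise. For $i\in I$ and $y=q_i(x_i)$,
\begin{align*}
\KL(\pi_i\|q_i)&=(y+\alpha(1-y))\ln\Big(1+\frac{\alpha(1-y)}y\Big)+(1-\alpha)(1-y)\ln(1-\alpha)\\
&\le\alpha\ln(1+\alpha/y)+\alpha^2\ \le\ 3\alpha\ln(1+\lambda/y)\ \le\ 3\alpha\Big(1+\frac1{K_iy}\Big)\ln(1+\lambda K_i).
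\end{align*}
The three inequalities use, in order, $\ln(1+s)\le s$, then $\alpha\le\lambda$ and $\alpha\le2\ln(1+\alpha)$, and then Bernoulli's inequality. Summing over $i$ gives
\[
\KL(\pi\|q)\le\frac{3\alpha}{\lambda}\Lambda(\lambda)\,(1+\omega_q(x))\le\frac{\ln M}{20}.
\]
By data processing, $\Prob_\pi(\mathcal F)\ln(M/2)\le\KL(\pi\|q)+\ln2$. Since $M\ge2^{22}$, this yields $\Prob_\pi(\mathcal F)\le\frac1{10}$.

A draw from $\pi$ is a draw from $q$ in which each variable $i\in I$ is independently overwritten by $x_i$ with probability $\alpha$. Overwriting lowers $f$ by at most the sum of the corresponding $\Delta_i(x_i)$. This sum has mean at most $\alpha\Delta(x)\le\sigma/60$. By Markov's inequality, $\Prob_\pi(f\ge f_0-\sigma/2)\ge\frac13-\frac1{30}=\frac3{10}$. Hence
\begin{equation}\label{eq:fifth}
\Prob_\pi(b>-16\tau)\ge\tfrac15 .
\end{equation}

{\em Step 3: from a quantile to the mean.} Under $\pi$, $b$ is a sum of independent terms with total mean $-\beta$, where $\beta=\alpha\sum_{i\in I}|b_i(x_i)|$. Its variance is at most
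\[
\sum_{i,v}q_i(v)b_i(v)^2+\alpha\sum_{i\in I}b_i(x_i)^2\le4\tau^2+2\tau\beta .
\]
If $\beta>40\tau$, Chebyshev's inequality gives $\Prob_\pi(b>-16\tau)\le2.1\tau\beta/(0.6\beta)^2<\frac15$, contradicting \eqref{eq:fifth}. So $-b(x)\le\beta/\alpha\le2400\tau Q/\lambda\le\sigma Q/4$.
\end{proof}

\begin{lemma}\label{lem:cost}
A step uses at most $P_\sigma=m+6M^6/\tau^2$ iterations, and this holds for any CMAB. If $\zeta\le\tau$, the expected sum of the gaps of the macro-arms that it plays is at most $P_\sigma(4\Delta(q)+2\sigma)$.
\end{lemma}

\begin{proof}
There are at most $3M^3$ measurements of at most $2M^3/\tau^2$ plays each, which proves the first claim. Let $\varepsilon$ be the largest absolute measurement error. Summing variances gives $\E\varepsilon^2\le3M^3\cdot\tau^2/(4M^3)$, so $\E\varepsilon\le\tau$.

Let $\bar\Delta$ be the average gap of the macro-arms that define $\theta$. At least half of them have $f\le\theta+\varepsilon+\tau$. Gaps are non-negative, so $f(x^\circ)-\theta\le2\bar\Delta+\varepsilon+\tau$. Every accepted $z$ has $f(z)\ge\theta-\sigma-\varepsilon-\tau$. Each $\tq$ is a convex combination of $q$ and accepted macro-arms, so at all times
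\[
\Delta(\tq)\le U:=\Delta(q)+2\bar\Delta+\sigma+2\varepsilon+2\tau,\qquad\text{and}\qquad \E U\le3\Delta(q)+2\sigma .
\]
We may draw in advance all the macro-arms $z\sim q$ that calibration might use. Each potential play is then made from a profile whose gap is at most $U$, or at most $U+\Delta(z)$ for one predetermined draw $z$. Since $\E\Delta(z)=\Delta(q)$, the claim follows.
\end{proof}

\subsection{Analysis of the Update}\label{app:update}

\begin{lemma}\label{lem:step}
For every positive profile $u$ fixed before the step,
\[
\E\Big[MD(u,q')+\omega_{q'}(u)+\frac{\Delta(q')}\sigma\Big]\le MD(u,q)+\frac14\omega_q(u)+\frac{5\Delta(u)}{4\sigma}+9 .
\]
\end{lemma}

\begin{proof}
Let $\xi=\E[\hat L\mid\tq]-\hat L$. Up to a constant for each variable, $\hat L$ equals $\Delta-b-\xi$. By the optimality condition for \eqref{eq:update}, and again up to a constant for each variable, $\hat L/\sigma$ equals $\omega_{q'}+M(\omega_{q'}-\omega_q)$. Pair both expressions with $u-q'$, which removes the constants, and use the identity
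\[
\ip{\omega_{q'}-\omega_q}{u-q'}=D(u,q')+D(q',q)-D(u,q).
\]
Since $b(q)=0$, we obtain
\begin{equation}\label{eq:identity}
MD(u,q')+\omega_{q'}(u)+\frac{\Delta(q')}\sigma
=MD(u,q)+\omega_{q'}(q')+\frac{\Delta(u)-b(u)+\ip\xi{q-u}}\sigma+Z,
\end{equation}
where $Z=\ip{b+\xi}{q'-q}/\sigma-MD(q',q)$.

We have $\omega_{q'}(q')\le2$ and $\E\ip\xi{q-u}=0$. Average Lemma~\ref{lem:bias} over $x\sim u$, and use $|b(u)|\le2n\tau$ on the event that it fails. This gives
\[
\E[-b(u)/\sigma]\le1+\tfrac14\omega_q(u)+\tfrac14\Delta(u)/\sigma .
\]
It remains to prove that $\E Z\le6$.

For an entry $(i,v)$, write $p=q_i(v)$ and $p'=q'_i(v)$. The inequality $s-1-\ln s\ge(s-1)^2/(2\max\{1,s\})$, together with $p,p'\le1$, gives $D(q',q)\ge D_1+D_2$, where
\[
D_1=\sum_{i,v}\frac{w_i(p'-p)^2}{2p},\qquad D_2=\sum_{i,v}\frac{(\sqrt{p'}-\sqrt p)^2}{H\sqrt p}.
\]
So $Z\le Z_b+Z_\xi$, with $Z_b=\ip b{q'-q}/\sigma-MD_1/2$ and $Z_\xi=\ip\xi{q'-q}/\sigma-MD_1/2-MD_2$. For any real $y$, completing the square gives
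\begin{equation}\label{eq:square}
\frac{y(p'-p)}\sigma-\frac{Mw_i(p'-p)^2}{4p}\le\frac{p\,y^2}{Mw_i\sigma^2}.
\end{equation}

{\em The bias term.} Since $\Lambda(\lambda)\le\ln M$, at most $1/\lambda$ variables have $\lambda K_i>M$. Each of them contributes at most $2\tau/\sigma$ to $Z_b$. For the other variables, because $s/\ln(1+s)$ is increasing,
\[
\frac1{w_i}=\frac{\Lambda(\lambda)}{\lambda^2}\cdot\frac{\lambda K_i}{\ln(1+\lambda K_i)}\le\frac M{\lambda^2}.
\]
By \eqref{eq:square} and Lemma~\ref{lem:basic}, $Z_b\le2\tau/(\lambda\sigma)+4\tau^2/(\lambda\sigma)^2\le1$.

{\em The noise term.} Given $\tq$, the estimate $\hat L_i(v)$ averages $m$ independent copies of a variable $W\ge0$ with $\E W^2\le1/\tq_i(v)\le2/p$. For $s\ge0$, non-negativity gives $\E e^{-sW}\le\exp(-s\E W+s^2/p)$. Hence $\chi=\sqrt{mp}\,\xi_i(v)$ satisfies
\[
\E\chi^2\le2,\qquad \Prob(\chi>s)\le e^{-s^2/4}\quad(s\ge0).
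\]
Recall that $Mm\sigma^2\ge H^2$.

Suppose first that $\chi\le\sqrt M/2$, so that $\xi_i(v)/\sigma\le M/(2H\sqrt p)$. With $a=\sqrt{p'}-\sqrt p$ we have $p'-p=2a\sqrt p+a^2$. The entry then contributes to $Z_\xi$ at most
\[
\frac{2a\sqrt p\,\xi_i(v)}\sigma-\frac{Ma^2}{2H\sqrt p}\le\frac{2Hp^{3/2}\xi_i(v)^2}{M\sigma^2}\le\frac{2\chi^2\sqrt p}H .
\]
The expected sum of these bounds over all entries is at most $4$.

If instead $\chi>\sqrt M/2$, then by \eqref{eq:square} the entry contributes at most $\chi^2/(H^2w_i)$. Integrating the tail gives $\E[\chi^2\ind[\chi>\sqrt M/2]]\le(M/4+4)e^{-M/16}$. Since $\ln(1+\lambda K_j)\le K_j\ln(1+\lambda K_i)$ for all $i$ and $j$, we have $1/w_i\le K_i\sum_jK_j\le H^4$. There are at most $H^2$ entries, and $H^4\le M^{42}$. The expected total of these contributions is thus at most $M^{42}(M/4+4)e^{-M/16}\le1$.

So $\E Z\le1+4+1=6$, and the lemma follows from \eqref{eq:identity}.
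\end{proof}

\subsection{Propositions and Proofs}

\noindent{\em Proposition~\ref{prop:core}:} CNS$(B,\eta)$ uses at most $C_1B/\eta^2$ iterations. If $\zeta A(\ln(e+B))\le\eta/C_1$, they have total expected regret at most $CB/\eta$, and the output has expected regret at most $31\eta$.

\begin{proof}
We have $M^7\le CB^{1/3}$ and, by \eqref{eq:A}, $\lambda^{-2}\le H^{4/3}\le B^{2/3}$. By Lemma~\ref{lem:cost}, the length of a phase is at most
\begin{equation}\label{eq:length}
JP_\sigma\le\frac{16H^2}{\sigma^2}+16M+\frac{96\cdot10^8M^7}{\lambda^2\sigma^2}\le\frac{CB}{\sigma^2}.
\end{equation}
Summing over the scales proves the first claim for a large enough $C_1\ge10^6$.

Now assume the condition on $\zeta$. Since $\ln(e+B)\le22\ln M$, \eqref{eq:A} gives $1/\lambda\le22A(\ln(e+B))$. Hence $\zeta\le\lambda\eta/10^4$, so $\zeta\le\tau$ in every phase and the lemmas apply. Define the convex function
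\[
\Phi_\sigma(q)=\omega_q(x^\circ)+\Delta(q)/\sigma .
\]
Consider a phase with profiles $q^0,q^1,\dots,q^J$, and condition on the history before it. Take $u=\frac{19}{20}x^\circ+\frac1{20}q^0$. Since $u\ge q^0/20$, we have $\psi(u)-\psi(q^0)\le\ln20+2\le5$. Therefore
\[
D(u,q^0)\le5+\omega_{q^0}(x^\circ),\qquad \omega_{q^0}(u)\le2+\omega_{q^0}(x^\circ),\qquad \Delta(u)=\Delta(q^0)/20 .
\]
All expectations in Lemma~\ref{lem:step} are finite, by induction over the steps. Summing the lemma over the phase gives
\[
\E\sum_{j=1}^J\Big(\frac34\omega_{q^j}(u)+\frac{\Delta(q^j)}\sigma\Big)
\le MD(u,q^0)+\frac14\omega_{q^0}(u)+\frac{J\Delta(q^0)}{16\sigma}+9J
\le J\Big(10+\frac{\Phi_\sigma(q^0)}6\Big).
\]
Each summand on the left is at least $\frac23\Phi_\sigma(q^j)$, because $\frac34\cdot\frac{19}{20}\ge\frac23$. Thus
\begin{equation}\label{eq:contract}
\frac1J\sum_{j=1}^J\E\Phi_\sigma(q^j)\le15+\frac14\Phi_\sigma(q^0).
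\end{equation}
By convexity, the result of the phase obeys the same bound.

The first phase starts with $\Phi_\sigma\le6$, since $\omega_q(x^\circ)=2$ for the uniform profile, $\Delta\le1+2\zeta\le2$, and $\sigma>\frac12$. Also $\Phi_{\sigma/2}\le2\Phi_\sigma$. By induction, every phase starts with $\E\Phi_\sigma(q^0)\le60$, and the unconditional value of the left side of \eqref{eq:contract} is at most $30$. In particular, the output has expected regret at most $30\eta+2\zeta\le31\eta$.

In each phase $\sum_{j=0}^{J-1}\E\Delta(q^j)\le(60+30J)\sigma$. By Lemma~\ref{lem:cost} and \eqref{eq:length}, the gaps of the macro-arms played in the phase sum to at most $CB/\sigma$ in expectation. Over all phases they sum to at most $CB/\eta$. Passing from gaps to regret adds at most $2\zeta C_1B/\eta^2\le2B/\eta$.
\end{proof}

The next two proofs use one published result. On any stochastic bandit with $N$ arms and rewards in $[0,1]$, the strategy MOSS has expected cumulative regret at most $C\sqrt{NT}$ (Audibert \& Bubeck, 2009). We write $\rho_0(T)=H/\sqrt T+\zeta A(\ell_T)$ for the third term of $\rho$.

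\medskip
\noindent{\em Proposition~\ref{prop:cumulative}:} Given $T$ and $\zeta$, some strategy has $\E R_T\le CT\rho(T,\zeta)$.

\begin{proof}
Every strategy has $R_T\le T$, and MOSS attains $C\sqrt{NT}$. Since $T$ and $\zeta$ are known, it suffices to give a strategy with regret at most $CT\rho_0(T)$.

Let $B=H^2+T\zeta^2$ and $\eta=C_1\rho_0(T)$. If $\eta>1$ there is nothing to prove. Otherwise, $A\ge1$ gives $\eta^2\ge C_1^2B/T$, so CNS$(B,\eta)$ fits within the budget. Moreover, $\zeta A(\ln(e+B))\le\zeta A(\ell_T)\le\eta/C_1$. Run CNS and then repeat its output. By Proposition~\ref{prop:core}, $\E R_T\le CB/\eta+31\eta T\le C\eta T$.
\end{proof}

\noindent{\em Proposition~\ref{prop:simple}:} Given only $T$, some strategy has $\E r_T\le C\rho(T,\zeta)$ for all $\zeta$, and $\Prob(r_T>0)\le CNe^{-cd^2T/N}$.

\begin{proof}
We first build a strategy $\mathcal S$ that does not know $\zeta$ and has expected simple regret at most $C\rho_0(T)$. For $k\ge0$, let
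\[
B_k=2^kH^2,\qquad \eta_k=2^{k+1}H\sqrt{C_1/T}.
\]
For each $k$ with $\eta_k\le1$, run CNS$(B_k,\eta_k)$ to obtain a macro-arm $x^k$. This takes at most $2^{-k}T/4$ iterations. Then play $x^k$ another $\lceil2^{-k/2}T/16\rceil$ times, and let $\hat\mu_k$ be the average reward. Since $\eta_k\le1$ implies $T\ge4^kC_1$, this number of plays is at most $2^{-k/2}T/8$. The total is at most $T$. Recommend the $x^k$ that maximizes $\hat\mu_k-\eta_k$, or any macro-arm if $\eta_0>1$.

The errors $\varepsilon_k=\hat\mu_k-\mu(x^k)$ have mean zero, and $\E\varepsilon_k^2\le4\cdot2^{k/2}/T$. For each $k$ that was run, the recommendation $V$ satisfies
\[
\mu(V)\ge\mu(x^k)+\varepsilon_k-\eta_k-\sum_j(\varepsilon_j-\eta_j)_+ .
\]
Since $(\varepsilon_j-\eta_j)_+\le\varepsilon_j^2/(4\eta_j)$, the last sum has mean at most $4/(T\eta_0)\le\eta_0$. Hence $\E\mu(V)\ge\E\mu(x^k)-2\eta_k$.

Take the least $k\ge0$ with $\eta_k\ge2C_1\zeta A(\ell_T)$. Then $\eta_k\le C\rho_0(T)$, so we may assume $\eta_k\le1$. We have $T\zeta^2\le T\eta_k^2/(4C_1^2)\le B_k^2$, and hence $\ell_T\le2\ln(e+B_k)$. By \eqref{eq:A},
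\[
\zeta A(\ln(e+B_k))\le2\zeta A(\ell_T)\le\eta_k/C_1 .
\]
Proposition~\ref{prop:core} now shows that $\mathcal S$ has expected regret at most $33\eta_k\le C\rho_0(T)$.

For the final strategy, both claims are trivial if $T<6$. Otherwise let $T'=\lfloor T/6\rfloor$, and spend at most $T'$ iterations on each of three candidates:
\begin{itemize}
\item the recommendation of $\mathcal S$ with budget $T'$;
\item a uniformly random one of the $T'$ macro-arms played by MOSS;
\item the empirically best macro-arm after $\lfloor T'/N\rfloor$ plays of each (any macro-arm if $T'<N$).
\end{itemize}
Play each candidate $T'$ more times, and recommend the one with the highest average. Compared with the best candidate, this loses at most twice the largest of the three estimation errors, which is at most $2/\sqrt{T'}$ in expectation. We have $\ell_{T'}\ge\ell_T/12$, so \eqref{eq:A} gives $\rho_0(T')\le12\rho_0(T)$. As $1/\sqrt T\le\rho(T,\zeta)$, the first two candidates give $\E r_T\le C\rho(T,\zeta)$.

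Finally, $r_T>0$ requires that the third candidate be suboptimal, or that it be optimal and lose to a suboptimal one. By Hoeffding's inequality, this has probability at most
\[
Ne^{-\lfloor T'/N\rfloor d^2/2}+2e^{-T'd^2/2}\le CNe^{-cd^2T/N}. \qedhere
\]
\end{proof}

\noindent{\em Proposition~\ref{prop:lower}:} In the worst case over $\zeta$-na\"{i}ve CMABs, every strategy has $\E r_T\ge c\rho(T,\zeta)$ and $\E R_T\ge cT\rho(T,\zeta)$.

\begin{proof}
Recommending a uniformly random played macro-arm gives $\E r_T=\E R_T/T$. So it suffices to bound simple regret. We use three families of Bernoulli CMABs, each indexed by a uniformly random $y\in\mathcal X$. All means lie in $[\frac14,\frac34]$. For two such mean functions, the chain rule bounds the divergence between the laws of a whole run by
\begin{equation}\label{eq:chain}
\KL(\Prob_0\|\Prob_y)\le6\,\E_0\sum_{t=1}^T\big(\mu_0(V_t)-\mu_y(V_t)\big)^2 .
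\end{equation}
If this divergence is at most $\frac18$ on average, then by the inequalities of Pinsker and Jensen the average total variation distance is at most $\frac14$.

{\em (i) Additive rewards.} Let $\mu_y(x)=\frac12+\sum_i\delta_i\ind[x_i=y_i]$, with $\delta_i=\frac18\sqrt{K_i/\max\{T,H^2\}}$. Fix $i$ and the other coordinates of $y$, and let $\mu_0$ omit the $i$th term. The average of \eqref{eq:chain} over $y_i$ is at most $6\delta_i^2T/K_i\le\frac18$. So the recommendation agrees with $y_i$ with probability at most $1/K_i+\frac14\le\frac34$. The average regret is at least
\[
\tfrac14\sum_i\delta_i=\tfrac1{32}\min\{1,H/\sqrt T\}.
\]

{\em (ii) One special macro-arm.} Let $\mu_y(x)=\frac12+\delta\ind[x=y]$, with $\delta=\frac18\min\{1,\sqrt{N/T},\zeta\}$. This function is within $\zeta$ of a constant. Argument (i), applied to a single variable with $N$ values, gives average regret at least $\delta/4$.

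{\em (iii) A hidden additive function.} Write $\ell=\ell_T\ge1$ and $\lambda=1/A(\ell)$. Suppose that $A(\ell)\ge16$, so that $\Lambda(\lambda)=\ell$. Put $\beta_i=\ln(1+\lambda K_i)$ and $\delta=\min\{\zeta,\lambda\}/(4\ell)$, and define
\[
S_y(x)=\sum_i\beta_i\Big(\ind[x_i=y_i]-\frac1{K_i}\Big),\qquad
\mu_y(x)=\frac12+\delta\,\mathrm{sign}(S_y(x))\,\big(|S_y(x)|-4\ell\big)_+ .
\]
Since $|S_y|\le\sum_i\beta_i=\ell/\lambda$, the means lie in $[\frac14,\frac34]$. They are within $4\ell\delta\le\zeta$ of the additive function $\frac12+\delta S_y$.

Fix $x$. We use $\lambda K_i-\beta_i\le\lambda K_i\beta_i$, which follows from $\ln(1+s)\ge s/(1+s)$, and $\beta_i-1+e^{-\beta_i}\le\beta_i^2/2\le\lambda K_i\beta_i$. These give
\[
\E_ye^{S_y(x)}=\prod_i(1+\lambda)e^{-\beta_i/K_i}\le e^{\ell},\qquad
\E_ye^{-S_y(x)}\le\prod_i\exp\Big(\frac{\beta_i-1+e^{-\beta_i}}{K_i}\Big)\le e^{\ell},
\]
where $\E_y$ averages over $y$. Hence $S_y(x)>4\ell$ with probability at most $e^{-3\ell}$. Since $(s_+)^2\le e^s$, we also have $\E_y(|S_y(x)|-4\ell)_+^2\le2e^{-3\ell}$.

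Take $\mu_0\equiv\frac12$. As $T\zeta^2\le e^\ell$, the average of \eqref{eq:chain} is at most $12T\delta^2e^{-3\ell}\le\frac34e^{-2}\le\frac18$. Under $\mu_0$ the recommendation is independent of $y$. Under $\mu_y$ it therefore satisfies $S_y(V_T^{best})\le4\ell$ with average probability at least $1-e^{-3}-\frac14\ge\frac12$. In that case its mean is at most $\frac12$. On the other hand, $S_y(y)\ge\ell/(2\lambda)$ and $\lambda\le\frac1{16}$, so $\mu_y(y)\ge\frac12+\delta\ell/(4\lambda)$. The average regret is at least
\[
\frac{\delta\ell}{8\lambda}=\tfrac1{32}\min\{1,\zeta A(\ell)\}.
\]

Use (ii) if $A(\ell_T)<16$ and (iii) otherwise. In both cases the worst-case regret is at least $c\min\{1,\sqrt{N/T},\zeta A(\ell_T)\}$. This minimum plus $\min\{1,H/\sqrt T\}$ is at least $\rho(T,\zeta)$, so combining with (i) completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
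\item Agarwal, A., Luo, H., Neyshabur, B., \& Schapire, R.~E. (2017). Corralling a band of bandit algorithms. In {\em COLT}.
\item Audibert, J.-Y., \& Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In {\em COLT}.
\item Bubeck, S., Cohen, M.~B., \& Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. In {\em ALT}.
\item Cesa-Bianchi, N., \& Lugosi, G. (2012). Combinatorial bandits. {\em Journal of Computer and System Sciences}, 78(5), 1404--1422.
\item Chierichetti, F., Das, A., Dasgupta, A., \& Kumar, R. (2015). Approximate modularity. In {\em FOCS}.
\item Cohen, A., Hazan, T., \& Koren, T. (2017). Tight bounds for bandit combinatorial optimization. In {\em COLT}.
\item Dong, J., \& Yang, L.~F. (2023). Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.
\item Du, S.~S., Kakade, S.~M., Wang, R., \& Yang, L.~F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In {\em ICLR}.
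\item Efron, B., \& Stein, C. (1981). The jackknife estimate of variance. {\em Annals of Statistics}, 9(3), 586--596.
\item Ekeland, I. (1974). On the variational principle. {\em Journal of Mathematical Analysis and Applications}, 47(2), 324--353.
\item Feige, U., Feldman, M., \& Talgam-Cohen, I. (2020). Approximate modularity revisited. {\em SIAM Journal on Computing}, 49(1), 67--97.
\item Foster, D.~J., Gentile, C., Mohri, M., \& Zimmert, J. (2020). Adapting to misspecification in contextual bandits. In {\em NeurIPS}.
\item Ghosh, A., Chowdhury, S.~R., \& Gopalan, A. (2017). Misspecified linear bandits. In {\em AAAI}.
\item Gu\'{e}don, O., Krahmer, F., K\"{u}mmerle, C., Mendelson, S., \& Rauhut, H. (2019). On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258.
\item Lattimore, T., Szepesv\'{a}ri, C., \& Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In {\em ICML}.
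\item Litvak, A.~E., Pajor, A., Rudelson, M., \& Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. {\em Advances in Mathematics}, 195(2), 491--523.
\item Maiti, A., Xu, Y., \& Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\item Onta\~{n}\'{o}n, S. (2013). The combinatorial multi-armed bandit problem and its application to real-time strategy games. In {\em AIIDE}.
\item Onta\~{n}\'{o}n, S. (2017). Combinatorial multi-armed bandits for real-time strategy games. {\em Journal of Artificial Intelligence Research}, 58, 665--702. arXiv:1710.04805.
\item Zimmert, J., \& Seldin, Y. (2018). Factored bandits. In {\em NeurIPS}.
\end{list}

\end{document}
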